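\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Policy Loss Bound\\ for Planning with Predicted Intentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans against a prediction of another agent's strategy needs to know what a wrong prediction can cost. For their I-POMDP Lite framework, Hoang and Low proved that the cost is at most linear in the prediction error. Their argument passes through five lemmas and four propositions, most of which compare the predicted and true belief dynamics. We show that this comparison can be dropped. The classical $\alpha$-vector backup, written with the other agent's current strategy left free, already contains the required estimate, and a one-line recursion finishes the proof. The resulting bound is stronger than the original, does not depend on the number of observations, and has the best possible constant.
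\end{abstract}

\section{Introduction}
\label{sect:intro}
A basic question in planning among self-interested agents is how much reward is lost by mispredicting their behavior. The main theorem of Hoang and Low \cite[Theorem 4]{HL} answers it for partially observable environments in which the other agent's mixed strategy depends on the physical state. The policy in that theorem is computed from the \emph{predicted} strategy and then applied to beliefs that evolve under the \emph{true} one. Existing methods for bounding losses of this kind fall into two groups:\vspace{1mm}

\noindent
{\bf Simulation lemmas.} These compare the returns of one policy in two nearby models \cite{KS,LP,MJ}; for partially observable models, see \cite{KY,Ross}. Their proofs are short, but neither direct application gives the theorem: (a) on beliefs, the two transition laws can have disjoint supports however small the prediction error is; and (b) on histories, the plan being evaluated need not be optimal for the predicted model. Section~\ref{sect:ex} exhibits both failures.\vspace{1mm}

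\noindent
{\bf Filter perturbation arguments.} These do cover the theorem's setting, which Demirci, Kara, and Y\"uksel \cite{DKY} call policy transfer and study on general spaces. Both \cite{HL} and \cite{DKY} (a) establish that a value function is Lipschitz in the belief, (b) bound how far the model error moves the posterior on average, and (c) combine the two estimates and propagate the result through the Bellman equation. Related sensitivity bounds are given by Krishnamurthy \cite[Chapter 8]{Kr}. This is the simplest existing route to the theorem that we know of.\vspace{1mm}

This note removes the Lipschitz estimate, the posterior estimate, and the work of combining them. In \cite{HL}, the Lipschitz estimate rests on the representation of the value function by $\alpha$ vectors. We observe that the identity proving this representation holds, with the same proof, when the other agent's strategy is changed in the first round only. In that form it bounds the whole one-step error, including the error in the immediate payoff. No two beliefs are ever compared.

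The $\alpha$-vector backup is due to Smallwood and Sondik \cite{SS} and is adapted to this model in \cite[Theorem 3]{HL}. Propagating a one-step error measured at the approximate model's value function is also standard; see \cite{AIS} and \cite[Theorem 2]{BMNO}. Our contribution is the shortcut between these two ideas, and we prove everything that we use. After recalling the model (Section~\ref{sect:model}), we state the bound (Section~\ref{sect:thr}) and show that it is sharp (Section~\ref{sect:ex}).

\section{Intention-Aware POMDP}
\label{sect:model}
{\bf I-POMDP Lite Formulation.} Let $S$, $U$, $V$, and $O$ be finite sets of states, actions of the planning agent, actions of the other agent, and observations. The payoff is $R(s,u,v)$ and the discount factor is $\phi\in(0,1)$. The next state and observation have joint distribution $K(s',o|s,u,v)$, which is $T(s,u,v,s')Z(s',u,o)$ in the notation of \cite{HL}. A \emph{strategy} $q$ of the other agent assigns a distribution $q(\cdot|s)$ on $V$ to each state. We write $p^*$ for the true strategy and $p$ for the prediction. Hoang and Low obtain $p$ from a nested MDP; here it is arbitrary.

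Suppose that the agent holds belief $b\in\Delta(S)$ and plays $u$ against $q$. It sees $(v,o)$ with some probability $w_{vo}$ and then holds a posterior $b_{vo}\in\Delta(S)$. These depend on $(b,u,q)$ and are determined by Bayes' rule:
\begin{equation}
w_{vo}\,b_{vo}(s')=\sum_s b(s)\,q(v|s)\,K(s',o|s,u,v)\ .
\label{eq:bayes}
\end{equation}
When $w_{vo}=0$, the posterior is arbitrary. The backup of a function $f$ on beliefs is
\begin{equation}
H^q_uf(b)\triangleq\sum_{s,v}b(s)\,q(v|s)\,R(s,u,v)+\phi\sum_{v,o}w_{vo}\,f(b_{vo})\ .
\label{eq:H}
\end{equation}

\noindent
{\bf I-POMDP Lite Planning.} Starting from $V_0=0$, the planner computes
\[
V_{n+1}(b)\triangleq\max_uH^p_uV_n(b)\ ,\qquad \pi_{n+1}(b)\in\argmax_uH^p_uV_n(b)\ ,
\]
with ties broken arbitrarily. The optimal return $J^*_n$ and the return $J_n$ of the planned policy are both evaluated under the true strategy \cite[Appendix D, Definition 5]{HL}. That is, $J^*_0=J_0=0$ and
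\[
J^*_{n+1}(b)\triangleq\max_uH^{p^*}_uJ^*_n(b)\ ,\qquad J_{n+1}(b)\triangleq H^{p^*}_{\pi_{n+1}(b)}J_n(b)\ .
\]
The index on $\pi$ counts the remaining steps. It is left implicit in \cite{HL}, where the return of each greedy policy in its own model is identified with that model's optimal $n$-step value.

\section{Theoretical Analysis}
\label{sect:thr}
We measure the prediction error in $\ell_1$, which gives a slightly finer statement than the entrywise error used in \cite{HL}.

\begin{definition}
Let $\epsilon_p\triangleq\max_{s,v}|p^*(v|s)-p(v|s)|$ and $\epsilon\triangleq\max_s\sum_v|p^*(v|s)-p(v|s)|$, so that $\epsilon\le|V|\epsilon_p$.
\end{definition}

\begin{definition}
Let $R_{\max}\triangleq\max_{s,u,v}|R(s,u,v)|$.
\end{definition}

Hoang and Low print this definition without the absolute value, but use $R_{\max}$ as a bound on the size of the payoffs. The two definitions agree whenever $\min R\ge-\max R$, and in particular for nonnegative payoffs. Some such convention is necessary: for $R\equiv-1$ and $\epsilon_p>0$, the bound would otherwise be negative.

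\begin{theorem}[Policy Loss]
\label{thm:main}
For every $n\ge1$,
\[
\|J^*_n-J_n\|_\infty\ \le\ \frac{2\epsilon R_{\max}}{(1-\phi)^2}\ \le\ 2\epsilon_p|V|R_{\max}\left[\phi^{n-1}+\frac1{1-\phi}\left(1+\frac{3\phi|O|}{1-\phi}\right)\right].
\]
\end{theorem}

The rightmost expression is the bound of \cite[Theorem 4]{HL}. To see why the theorem holds, think of $H^q_uV_n(b)$ as the best return among plans that begin with $u$, when the other agent uses $q$ once and $p$ afterwards. Changing $q$ from $p$ to $p^*$ alters only the distribution of the first pair $(s,v)$. This moves the return of every plan by at most $\epsilon R_{\max}/(1-\phi)$, so it moves the best return by no more. Discounted summation of these one-step errors keeps both $J^*_n$ and $J_n$ near $V_n$. Appendix~\ref{app} gives the complete proof.

\section{Examples and Discussion}
\label{sect:ex}
Nothing in this section is needed for the proof of Theorem~\ref{thm:main}.\vspace{1.5mm}

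\noindent
{\bf Limits of the Simulation Lemma.} Let $S=U=V=\{0,1\}$ and $|O|=1$. The state is initially uniform and never changes, and the payoff is $1$ if $u=s$ and $0$ otherwise. The other agent plays $v=s$ with probability $\frac12+a$ under $p$ and $\frac12-2a$ under $p^*$, where $0<a<\frac14$. After one round, the posterior probability of state $0$ is $\frac12\pm a$ under $p$ and $\frac12\pm2a$ under $p^*$. The two laws of the next belief therefore have disjoint supports for every $a$. Moreover, the plan evaluated by $J_2$ answers $v$ with $1-v$, whereas every plan optimal for $p$ answers it with $v$.\vspace{1.5mm}

\noindent
{\bf Sharpness.} We adapt the absorbing-state construction used for the simulation lemma in \cite{LP}. There are two states, live and dead, with $U=\{1,2\}$, $V=\{0,1,2\}$, and $|O|=1$. If the state is live and $u\ne v$, it stays live and the payoff is $1$. In every other case the next state is dead and the payoff is $-1$. In both states, let
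\[
p=(1-\epsilon,\ \epsilon/2,\ \epsilon/2)\ ,\qquad p^*=(1-\epsilon,\ \epsilon,\ 0)\ ,\qquad 0<\epsilon<1\ .
\]
The two actions tie under $p$ by symmetry, so the planner may always choose $u=1$. Under $p^*$, always choosing $u=2$ earns $1$ in every round. Starting from the live state, the loss is
\[
2\sum_{t=0}^{n-1}\phi^t\left(1-(1-\epsilon)^{t+1}\right)\ \longrightarrow\ \frac{2\epsilon}{(1-\phi)(1-\phi+\phi\epsilon)}\qquad(n\to\infty)\ .
\]
Letting $\epsilon\to0$ shows that the constant $2$ in the first inequality of Theorem~\ref{thm:main} cannot be lowered for any $\phi$.\vspace{1.5mm}

\noindent
{\bf Filtering with the Prediction.} As in \cite{HL}, the beliefs in $J_n$ are updated using $p^*$. An agent that updates them using $p$ also loses at most $2\epsilon R_{\max}/(1-\phi)^2$. This variant does follow from the classical simulation argument, which we record at the end of Appendix~\ref{app}.

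\section{Conclusion}
The policy loss bound for I-POMDP Lite follows from one fact: a backup of the predicted value function is a maximum of bounded linear functions of the other agent's current strategy. Using this fact directly makes all estimates on posteriors unnecessary, and it removes the factor $|O|$ that those estimates introduced in the original proof.

\begin{thebibliography}{99}
\small
\bibitem{BMNO} B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.
\bibitem{DKY} Y.~E. Demirci, A.~D. Kara, and S.~Y\"uksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658, 2025.
\bibitem{HL} T.~N. Hoang and K.~H. Low. Interactive POMDP Lite: Towards practical planning to predict and exploit intentions for interacting with self-interested agents. In \emph{Proc. IJCAI}, 2013. Version with proofs: arXiv:1304.5159.
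\bibitem{KY} A.~D. Kara and S.~Y\"uksel. Robustness to incorrect system models in stochastic control. \emph{SIAM J. Control Optim.}, 2020. arXiv:1803.06046.
\bibitem{KS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.
\bibitem{Kr} V.~Krishnamurthy. Structural results for partially observed Markov decision processes. arXiv:1512.03873, 2015.
\bibitem{LP} S.~Lobel and R.~Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
\bibitem{MJ} A.~Mastin and P.~Jaillet. Loss bounds for uncertain transition probabilities in Markov decision processes. In \emph{Proc. IEEE CDC}, 2012.
\bibitem{Ross} S.~Ross, M.~Izadi, M.~Mercer, and D.~Buckeridge. Sensitivity analysis of POMDP value functions. In \emph{Proc. ICMLA}, 2009.
\bibitem{SS} R.~D. Smallwood and E.~J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. \emph{Operations Research}, 21(5):1071--1088, 1973.
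\bibitem{AIS} J.~Subramanian, A.~Sinha, R.~Seraj, and A.~Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. \emph{JMLR}, 23, 2022. arXiv:2010.08843.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app}

\subsection{Definitions}
Let $M\triangleq R_{\max}/(1-\phi)$ and $D\triangleq\epsilon M/(1-\phi)$. Thus $R_{\max}+\phi M=M$ and $\phi D+\epsilon M=D$.

\subsection{Intermediate Result}
\begin{lemma}
\label{lem}
For each $n\ge0$ and $u\in U$, there is a finite set $G_{n,u}$ of functions $S\times V\to[-M,M]$ such that, for every belief $b$ and every strategy $q$,
\begin{equation}
H^q_uV_n(b)=\max_{g\in G_{n,u}}\ \sum_{s,v}b(s)\,q(v|s)\,g(s,v)\ .
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $V_n(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$ for a finite set $\Gamma\subset[-M,M]^S$; for $n=0$, take $\Gamma=\{0\}$. Let $G_{n,u}$ consist of the functions
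\begin{equation}
g(s,v)=R(s,u,v)+\phi\sum_{s',o}K(s',o|s,u,v)\,\alpha_{vo}(s')\ ,
\label{eq:g}
\end{equation}
one for each family $(\alpha_{vo})\in\Gamma^{V\times O}$. Then $|g|\le R_{\max}+\phi M=M$, and \eqref{eq:bayes} gives
\[
\sum_{s,v}b(s)\,q(v|s)\,g(s,v)=\sum_{s,v}b(s)\,q(v|s)\,R(s,u,v)+\phi\sum_{v,o}w_{vo}\,(\alpha_{vo}\cdot b_{vo})\ .
\]
Maximizing over each $\alpha_{vo}$ separately turns the right-hand side into $H^q_uV_n(b)$, which proves \eqref{eq:key}. Setting $q=p$ and maximizing over $u$ shows that $V_{n+1}$ again has the assumed form, with vectors $\alpha(s)=\sum_vp(v|s)\,g(s,v)$.
\end{proof}

\subsection{Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\|f-V_n\|_\infty\le D$. Replacing $f$ by $V_n$ in \eqref{eq:H} changes its value by at most $\phi D$. Replacing $q=p^*$ by $q=p$ changes each sum in \eqref{eq:key}, and hence their maximum, by at most $\epsilon M$. So, for all $b$ and $u$,
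\[
\left|H^{p^*}_uf(b)-H^p_uV_n(b)\right|\le\phi D+\epsilon M=D\ .
\]
It follows by induction that $J^*_n$ and $J_n$ both lie within $D$ of $V_n$. Indeed, all three vanish at $n=0$. For the step to $J^*_{n+1}$, take $f=J^*_n$ and maximize both backups over $u$. For the step to $J_{n+1}$, take $f=J_n$ and $u=\pi_{n+1}(b)$. Hence $\|J^*_n-J_n\|_\infty\le2D$, which is the first inequality.

The second inequality holds because $\epsilon\le|V|\epsilon_p$ and $\frac1{(1-\phi)^2}=\frac1{1-\phi}\bigl(1+\frac{\phi}{1-\phi}\bigr)$.
\end{proof}

\noindent
{\bf Remark (the variant in Section~\ref{sect:ex}).} A plan $\sigma$ of depth $n+1$ consists of an action $u$ and a plan $\sigma_{vo}$ of depth $n$ for each $(v,o)$; the plan of depth $0$ has return $0$. The return of $\sigma$ from state $s$ against $q$ is $\alpha^q_\sigma(s)=\sum_vq(v|s)\,g(s,v)$, where $g$ is given by \eqref{eq:g} with $\alpha_{vo}=\alpha^q_{\sigma_{vo}}$. Induction on the depth gives $\|\alpha^q_\sigma\|_\infty\le M$ and $\|\alpha^{p^*}_\sigma-\alpha^p_\sigma\|_\infty\le\phi D+\epsilon M=D$. An agent that starts at $b$, uses $\pi_n,\dots,\pi_1$, and updates its belief using $p$ follows a plan with $\alpha^p_\sigma\cdot b=V_n(b)$, whatever it does after events of predicted probability zero. Its true return is therefore at least $V_n(b)-D\ge J^*_n(b)-2D$.

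\end{document}
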